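# Unions of Conjunctive Queries under Non-Interacting Matching Dependencies: Complexity and Rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching dependencies (MDs) are rules for merging duplicate values. The resolved answers to a query are those that hold however the merging is done, as long as it changes a minimum number of values. For non-interacting MDs, Gardezi and Bertossi obtain these answers by rewriting the query into Datalog with counting, provided it is conjunctive and has no existential join on a changeable attribute. We determine how far this result extends.

Fix which attributes are merged with which, and take any union of conjunctive queries, with self-joins and constants allowed. One of three cases holds, and we can compute which:

- The query has a rewriting under every non-interacting set of MDs that merges those attributes.
- It is tractable under every such set, but has no rewriting under a canonical one.
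- It is coNP-complete under the canonical set.

The canonical set tests equality on additional attributes that the query does not mention. We also prove a PTIME/coNP-complete dichotomy for individual non-interacting sets under edit distance. This requires that each MD merges one pair of attributes, that the MDs satisfy a syntactic independence condition, and that the query has no constants and no existential join between a merged and a compared attribute.

## 1. Introduction

Data collected from several sources often describes one entity more than once, with values that disagree. *Matching dependencies* (MDs) [10] are rules for removing such disagreements. For example, $R[A]\approx R[A]\to R[B]\doteq R[B]$ asks that two tuples with similar $A$-values be given a common $B$-value. It does not say which value. Gardezi, Bertossi and Kiringa [14] therefore consider all outcomes with the fewest changes, the *minimally resolved instances* (MRIs). An answer to a query is *resolved* if it holds in each of them.

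The complexity of resolved answers depends on both the MDs and the query. The dependence on the MDs is studied in [13, 5]. On the query side, Gardezi and Bertossi [13] give a rewriting into Datalog with counting for the class UJCQ. These are the conjunctive queries with no existential join on an attribute that the MDs can change. They also exhibit one coNP-complete query outside UJCQ, and derive further tractable cases for key-like MDs from consistent query answering (CQA).

Two questions remain. Which queries can join on the values that are being cleaned and still be tractable? And does every tractable query have a rewriting?

Membership in UJCQ is independent of the similarity conditions. It depends only on the *profile* of the MDs, which records the attributes that are merged with each other. We answer both questions at this level of generality, for non-interacting MDs and all unions of conjunctive queries (UCQs). Our contributions are as follows.

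1. We prove a decidable dichotomy (Theorem 1). A UCQ is either in PTIME under every non-interacting set with a given profile, or coNP-complete under a canonical set with that profile. The canonical set compares additional attributes by equality. The same theorem classifies certain answers to UCQs over databases with shared OR-objects.

2. We decide which UCQs have a rewriting under all these sets (Theorem 2). Some tractable unions have none, even under a single MD. This needs no complexity assumption.

3. We prove a decidable dichotomy for individual sets of MDs under edit distance (Theorem 3). It covers the *independent* sets of Definition 6, whose MDs each merge one pair of attributes. The query may use the compared attributes, but it has no constants and no existential join between a compared and a changeable attribute.

The proofs connect resolved answers to constraint satisfaction problems (CSPs). The CSP dichotomy theorem [8, 24] does not apply directly, because a set of duplicates can have any number of candidate values. Our main step, Lemma 4, reduces choices among arbitrarily many values to choices among boundedly many.

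The closest earlier work outside MDs is by Imielinski and Vadaparty [17] and by Imielinski, van der Meyden and Vadaparty [16]. They give syntactic characterizations of coNP-complete conjunctive queries over databases with OR-objects. For single conjunctive queries, Theorem 1 overlaps with their work. We know of no earlier classification of unions or of rewritability. Counting problems in this model are studied, for self-join-free queries, in [1]. For CQA under primary keys there are dichotomies for self-join-free queries [19] and for particular shapes of self-joins [18, 23].

We borrow several ideas. Our attack relation is modeled on the attack graphs of CQA [19], and we use minimal queries to transfer hardness to self-joins, as in [18]. Splitting a query into connected parts and labeling elements with subqueries are techniques from [11, 6]. Fontaine [12] related CQA for unions to conservative CSPs.

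Section 2 fixes notation. Section 3 establishes the dichotomy, Section 4 treats rewriting, and Section 5 considers individual sets of MDs. Section 6 concludes. Proofs are in the appendix.

## 2. Preliminaries

All attributes range over one infinite domain $U$. Tuples have identifiers, and a *position* is a pair $(t,A)$ of a tuple and one of its attributes. An MD has the form

$$R[\bar A]\approx S[\bar A']\ \to\ R[\bar B]\doteq S[\bar B'],$$

where the lists are nonempty and are compared componentwise. Similarity relations are reflexive, symmetric and decidable in polynomial time. An attribute is *compared* if it occurs on a left-hand side, and *changeable* if it occurs on a right-hand side. A set $M$ of MDs is *non-interacting* (NI) if no attribute is both.

In an instance $D$, link $(t,B_i)$ with $(t',B_i')$ whenever $t,t'$ satisfy the left-hand side of an MD as above. Call the connected components *classes*. For an NI set the links never change. The MRIs of $D$ are then exactly the instances obtained by assigning to each class one of its most frequent values [13, Proposition 2]. This is all we use about the semantics.

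A UCQ $Q(\bar x)$ may have constants and self-joins, but no built-in predicates. Each disjunct has at least one atom and contains all free variables. The *resolved answer problem* (RAP) is

$$RA_{Q,M}=\{(D,\bar a)\mid Q(\bar a)\text{ holds in every MRI of }D\}.$$

Complexity always means data complexity.

**Definition 1.** A *profile* $\mathcal E$ is a nonempty family of disjoint, nonempty sets of attributes, called *sorts*. The profile of $M$ is the partition of its changeable attributes generated by the pairs $B_i\doteq B_i'$. We allow $M$ to extend the schema of the query by further unchangeable attributes, which the query ignores.

The *canonical set* $M_{\mathcal E}$ adds an attribute $K_B$ to the predicate of each changeable attribute $B$. For all $R[B],S[B']$ in the same sort, equal or not, it contains

$$R[K_B]=S[K_{B'}]\ \to\ R[B]\doteq S[B'].\qquad\Box$$

**Definition 2.** An *OR-instance* $\mathcal D$ for $\mathcal E$ is a finite set of facts with constants at unchangeable attributes and *nulls* at changeable ones. Each null $n$ has a sort, may occur any number of times at attributes of that sort, and has a finite nonempty list $L(n)\subseteq U$.

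A *valuation* $f$ chooses $f(n)\in L(n)$ for each null and yields the *world* $f(\mathcal D)$. The problem $\mathit{Cert}(Q)$ asks whether $Q(\bar a)$ holds in all worlds of $\mathcal D$. □

**Lemma 1.** For every NI set $M$ with profile $\mathcal E$, the problem $RA_{Q,M}$ reduces to $\mathit{Cert}(Q)$. In turn, $\mathit{Cert}(Q)$ reduces to $RA_{Q,M_{\mathcal E}}$. All these problems are in coNP. □

For a finite structure $\mathbf T$, an instance of $\mathit{CSP}(\mathbf T)$ is a set of constraints that use the relations of $\mathbf T$. The question is whether it has a solution. A *polymorphism* is an operation on the domain that preserves every relation when applied coordinatewise.

An operation is *cyclic* if rotating its arguments does not change its value. An operation $w$ of arity at least 3 is a *weak near-unanimity* operation (WNU) if $w(y,x,\dots,x)$ keeps its value when $y$ is moved to any other argument. A *WNU pair* consists of WNUs $u,u'$ of arities 3 and 4 with $u(y,x,x)=u'(y,x,x,x)$. We write FPC for fixed-point logic with counting.

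We use the following results. Their usual statements concern idempotent operations, and the versions for structures follow by passing to the core.

- **(F1)** If $\mathbf T$ has a cyclic polymorphism of arity at least 2, then $\mathit{CSP}(\mathbf T)$ is in PTIME [8, 24]. If it has none of arity $\pi$, for some prime $\pi$ larger than its domain, then it has no WNU polymorphism and $\mathit{CSP}(\mathbf T)$ is NP-complete [3, 9].
- **(F2)** A finite idempotent algebra has a WNU pair of term operations iff it has WNU term operations of all but finitely many arities [21, 22].
- **(F3)** If $\mathbf T$ has a WNU pair of polymorphisms, then singleton arc consistency decides $\mathit{CSP}(\mathbf T)$ [4, 20]. Otherwise $\mathit{CSP}(\mathbf T)$ is not definable in FPC [2, 21].

## 3. On the Complexity of RAP for Unions

Fix a profile. Up to renaming constants that do not occur in $Q$, there are finitely many Boolean queries $Q(\bar a)$. We analyze them one at a time. So let $Q$ be Boolean, and let $C$ be its set of constants.

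### 3.1 A normal form and hard joins

A match of a conjunctive query is *strict* if it sends no variable into $C$. A conjunctive query is *connected* if its atoms are connected through shared variables. A *normal query* is a union $N$ of connected conjunctive queries, evaluated by strict matches, such that every strict homomorphism between disjuncts is an automorphism of one disjunct.

**Lemma 2.** One can compute normal queries $N_1,\dots,N_r$, the *factors* of $Q$, such that $\mathit{Cert}(Q)=\bigcap_j\mathit{Cert}(N_j)$ and each $\mathit{Cert}(N_j)$ reduces to $\mathit{Cert}(Q)$. □

**Definition 3.** Let $P$ be a disjunct of a normal query. The multigraph $\Gamma(P)$ has the atoms and variables of $P$ as nodes, and an edge for each occurrence of a variable in an atom. For each occurrence of a constant at a changeable attribute, it also has an edge from the atom to a new leaf labeled with that constant.

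An edge for a changeable attribute is a *slot*, and has the sort of that attribute. The *value end* $e(p)$ of a slot $p$ is its variable or leaf. Let $Z_p$ be the component of $e(p)$ in $\Gamma(P)-p$. Slot $p$ *attacks* slot $q$ if $q$ is an edge of $Z_p$.

A normal query is *tame* if none of its disjuncts has two slots that attack each other. □

**Example 1.** Let $R[B]$ be the only changeable attribute, where $R$ has attributes $A,B$. All variables below are existential. In

$$R(x,y)\wedge R(z,y)\wedge H(x,z)$$

the two slots attack each other. In

$$P:\quad S(x)\wedge R(x,y)\wedge H(y,u)\wedge R(u,z)\wedge T(z)$$

the slot at $y$ attacks the slot at $z$, but not conversely. So $P$ is tame, although it is not in UJCQ. □

**Proposition 1.** If a normal query $N$ is not tame, then $\mathit{Cert}(N)$ is coNP-complete. □

### 3.2 Tame queries and a dichotomy result

Let $N$ be tame, and let $P$ be a disjunct. A slot is *inner* if it lies on a cycle of $\Gamma(P)$, and a *bridge slot* otherwise. An inner slot attacks every other slot. So there is at most one, and it lies in no $Z_p$.

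Deleting the bridge slots breaks $\Gamma(P)$ into components, which we call *pieces*. The pieces form a tree whose edges are the bridge slots, directed toward their value ends. Two slots entering the same piece would attack each other. Hence the tree has a *root piece*, which contains the inner slot if there is one. Every other piece $K_p$ is entered by exactly one slot $p$, and $Z_p$ is the subtree below $p$.

A *placement* $h$ of a piece in a set $G$ of facts sends:

- each atom to a fact of $G$ with the same predicate;
- each variable to a constant outside $C$;
- a leaf to its label.

Each atom must agree with its fact at all unchangeable attributes. For a slot $q$ of one of these atoms, $h(q)$ denotes the null at the corresponding place in the fact. Placements do not depend on the lists or on a valuation.

Let $\mathcal B$ be the set of bridge slots of all disjuncts, and let $\Lambda$ be its power set. A *labeling* $g$ maps nulls to $\Lambda$. Intuitively, $p\in g(n)$ allows the subquery $Z_p$ to hold at the value of $n$. A placement $h$ is *enabled* by $g$ if $q\in g(h(q))$ for every bridge slot $q$ leaving its piece.

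We impose the following conditions on $g$, where $n$ is a null and $v$ is a constant.

- **(S)** No placement of a root piece without an inner slot is enabled.
- **(V$_{n,v}$)** Both of the following hold.
  - (a) No enabled placement of a root piece with inner slot $r$ has $h(r)=n$ and $h(e(r))=v$.
  - (b) If $p\in\mathcal B$ has the sort of $n$, and an enabled placement of $K_p$ has $h(e(p))=v$, then $p\in g(n)$.

**Lemma 3.** A world $f(\mathcal D)$ falsifies $N$ iff some labeling satisfies (S), and (V$_{n,f(n)}$) for every null $n$. □

The labels come from a fixed finite set, but the choice of $f(n)$ is still a disjunction of unbounded length. We collect the short disjunctions in a finite structure.

**Definition 4.** Let $G$ be a finite set of facts with a distinguished null $n_0$, which need not occur in $G$. Order its nulls with $n_0$ first, so that labelings are tuples over $\Lambda$.

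Let $\mathit{Safe}(G)$ be the set of labelings that satisfy (S) in $G$. Let $\mathit{Safe}(G,v)$ be the set of those that also satisfy (V$_{n_0,v}$). For a finite set $L$ of constants, put

$$\mathit{Rel}(G,L)=\bigcup_{v\in L}\mathit{Safe}(G,v)\quad\text{if }L\ne\emptyset,\qquad \mathit{Rel}(G,\emptyset)=\mathit{Safe}(G).$$

Let $d$ be the largest number of atoms in a disjunct, and let $\pi$ be the least prime above $\max(|\Lambda|,4)$. The *template* $\mathbf T_N$ has domain $\Lambda$ and all relations $\mathit{Rel}(G,L)$ with $|G|\le\pi d$ and $|L|\le\pi$. □

There are finitely many such pairs $(G,L)$ up to renaming, so $\mathbf T_N$ is computable.

**Proposition 2.** If $N$ is tame, then $\mathit{CSP}(\mathbf T_N)$ reduces to the complement of $\mathit{Cert}(N)$. □

For an upper bound we must handle long lists. Suppose a polymorphism combines several labelings, each of which supports its own value for a null. The next lemma says that we can tell which value to keep by looking only at the labels of that null.

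**Lemma 4.** Let $w$ be a polymorphism of $\mathbf T_N$ of arity $k\le\pi$. Let $\sigma$ be a sort and $\bar s\in\Lambda^k$. Then some index $i$ is *decisive* for $(w,\sigma,\bar s)$, in the following sense.

Take any $G$ with at most $d$ facts and with $n_0$ of sort $\sigma$, any constant $v$, and any $g_1,\dots,g_k\in\mathit{Safe}(G)$ with $g_j(n_0)=s_j$ for all $j$. Then

$$g_i\in\mathit{Safe}(G,v)\quad\Longrightarrow\quad w(g_1,\dots,g_k)\in\mathit{Safe}(G,v).\qquad\Box$$

This lets us record the chosen value with one bit per candidate, and extend the polymorphism to these bits.

**Proposition 3.** If $N$ is tame and $\mathbf T_N$ has a cyclic polymorphism of arity $\pi$, then $\mathit{Cert}(N)$ is in PTIME. □

**Definition 5.** A UCQ $Q(\bar x)$ is *admissible* for $\mathcal E$ if every factor $N$ of every $Q(\bar a)$ is tame and $\mathbf T_N$ has a cyclic polymorphism of arity $\pi$. It is *strongly admissible* if every such $N$ is tame and $\mathbf T_N$ has a WNU pair of polymorphisms. □

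By (F1), strongly admissible queries are admissible.

**Theorem 1.** It is decidable whether a UCQ $Q$ is admissible for a profile $\mathcal E$.

(a) If it is, then $\mathit{Cert}(Q)$ is in PTIME, and so is $RA_{Q,M}$ for every NI set $M$ with profile $\mathcal E$.

(b) If it is not, then $\mathit{Cert}(Q)$ and $RA_{Q,M_{\mathcal E}}$ are coNP-complete. □

## 4. Resolved Query Rewriting

A *rewriting* of $Q$ under $M$ is an FPC formula that returns the resolved answers when evaluated on the dirty instance. The formula can use the tuple identifiers, the constants of $Q$, and the similarity relations on the active domain. It cannot use an order on $U$.

FPC has the expressive power of Datalog with counting in the sense of [15]. It contains the rewritten queries of [13].

**Theorem 2.** It is decidable whether a UCQ $Q$ is strongly admissible for a profile $\mathcal E$.

(a) If it is, then $Q$ has a rewriting under every NI set with profile $\mathcal E$.

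(b) If it is not, then $Q$ has no rewriting under $M_{\mathcal E}$. □

In [13], recursion serves only to compute the classes. The new rewritings also use it to propagate the consequences of choices.

**Example 2** (Example 1 continued). Consider the query $P$. Call a null $n$ *exposed* if there are facts $S(a)$ and $R(a,n)$. Say that a value $v$ *leads to* a null $n'$ if there are facts $H(v,b)$ and $R(b,n')$.

Let $W$ be the least set of nulls closed under this rule: add $n$ if each $v\in L(n)$ is in $T$ or, when $n$ is exposed, leads to a member of $W$. In a world that falsifies $P$, every member of $W$ takes a value in $T$. So $P$ is certain if all values of some exposed null lead into $W$.

Otherwise, give each exposed null a value that does not lead into $W$, and each null outside $W$ a value outside $T$. These requirements are compatible by the definition of $W$, and the resulting world falsifies $P$. This test is expressible in FPC. □

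**Example 3.** With the same profile, consider

$$Q_\oplus=\bigvee_{\substack{b_1,b_2,b_3\in\{0,1\}\\ b_1+b_2+b_3\text{ odd}}}\exists x_1x_2x_3\ \Big(H(x_1,x_2,x_3)\wedge\bigwedge_{i=1}^3R(x_i,b_i)\Big).$$

A null with a value outside $\{0,1\}$ can take that value and then occurs in no match. Regard the remaining nulls as unknowns modulo 2. Singleton lists fix some unknowns. Facts $H(a_1,a_2,a_3)$ and $R(a_i,n_i)$ give the equation $n_1+n_2+n_3=0$. Some world falsifies $Q_\oplus$ iff this system is solvable.

Thus Gaussian elimination answers $Q_\oplus$ in polynomial time under every NI set with this profile. Conversely, every system of equations of the forms $x+y+z=0$ and $x=1$ arises in this way, and its solvability is not definable in FPC [2]. So $Q_\oplus$ has no rewriting under $M_{\mathcal E}$, which here is a single MD. □

The same encoding, with the complements of other relations in place of the odd triples, gives every CSP with lists. Theorem 1 therefore implies Bulatov's dichotomy for conservative CSPs [7]. This parallels Fontaine's observation for CQA [12], and explains why the criterion involves polymorphisms.

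## 5. Individual Sets of MDs

A query that is hard for a profile can be easy under a particular set of MDs. The reason is that equal values of the compared attributes force positions into one class.

**Example 4.** The query $Q(x,z):\exists y\,(R(x,y)\wedge R(z,y))$ is not admissible, since its slots attack each other. Under $R[A]\approx R[A]\to R[B]\doteq R[B]$, however, $Q(a,b)$ depends on at most two classes. It can be decided by trying their values. □

We now take these forced coincidences into account.

**Definition 6.** An NI set is *independent* if it satisfies the following conditions.

1. Each MD has the form $R[\bar A]\approx S[\bar A']\to R[B]\doteq S[B']$, with no attribute repeated in $\bar A$ or in $\bar A'$. Either $R\ne S$, or else $R=S$, $\bar A=\bar A'$ and $B=B'$.
2. The sets of right-hand attributes of any two MDs are equal or disjoint.
3. If two different MDs involve the same predicate, then their sets of left-hand attributes of that predicate are incomparable under inclusion.

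A UCQ is *separated* if no existential variable occurs both at a compared attribute and at a changeable one. □

Every single MD of the form in condition 1 is an independent set. Every UJCQ query is separated. Separated queries may also have self-joins and arbitrary joins among changeable attributes.

**Definition 7.** A similarity relation is *flexible* if there are an even $\ell\ge2$ and a polynomial-time algorithm for the following task. Given a finite multigraph without loops, replace each edge by a path with $\ell$ new inner vertices. Then assign distinct values to all vertices, so that two different vertices get similar values iff they are adjacent. □

**Lemma 5.** For every $k\ge1$, edit distance at most $k$ is flexible on strings over an alphabet with at least three letters. □

**Theorem 3.** Let $M$ be an independent set of MDs in which all comparisons use one flexible similarity relation. Let $Q$ be a separated UCQ without constants. Then $RA_{Q,M}$ is in PTIME or coNP-complete. An algorithm, given $Q$ and $M$, determines a case that holds. □

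The proof compiles the forced coincidences into the query. Chains of similar values then produce any further sharing of nulls, so Theorem 1 applies in both directions.

## 6. Conclusions

For every profile, we identified the UCQs that are tractable under all NI sets with that profile, and those that are rewritable under all of them. Both classes are decidable, and they can differ. Rewriting reaches beyond UJCQ, but some tractable unions lie outside Datalog with counting. Under edit distance, we also classified the constant-free separated UCQs for each independent set of MDs.

We have not classified every pair of a query and an NI set. In particular, Theorem 3 excludes equality as the similarity, MDs that merge several pairs at once, and existential joins between changeable and compared attributes. The upper bounds of Theorems 1 and 2 still apply in those cases. We also do not know whether a single conjunctive query can be admissible without being strongly admissible.

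## Appendix A. Auxiliary Results and Proofs

**Proof of Lemma 1.** Given $D$, replace each changeable position by a null that names its class. The list of the null consists of the most frequent values of the class. After the additional attributes are dropped, the MRIs are exactly the worlds.

Conversely, let $\mathcal D$ be an OR-instance. *Expand* each fact into one tuple for each way of choosing, independently at each changeable attribute $B$, a value from the list of the null at $B$. Store the name of that null at $K_B$.

Under $M_{\mathcal E}$, the positions that come from one null $n$ form one class. Each occurrence of $n$ contributes all values of $L(n)$ equally often. So the most frequent values of the class are exactly those in $L(n)$, and again the MRIs are the worlds.

For membership in coNP, guess a valuation that falsifies the query. □

**Proof of Lemma 2.** Replace each disjunct by all queries obtained by substituting members of $C$ for some, possibly none, of its variables. Evaluating these strictly is equivalent to evaluating $Q$. Split each into its connected components and distribute the union over the conjunctions. This gives a conjunction of unions of connected queries.

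In each union, replace every disjunct by its core under strict homomorphisms. Then repeatedly delete a disjunct into which another one maps. The unions are now normal.

Finally, repeatedly delete a union that is implied by another. This is effective: $N'$ implies $N$ iff every disjunct of $N'$, with its variables regarded as new constants, satisfies $N$. Let $N_1,\dots,N_r$ be the remaining unions. Their conjunction is equivalent to $Q$, which gives the first claim.

Fix $j$. For each $i\ne j$, some disjunct of $N_i$ does not satisfy $N_j$. Add a copy of it to the input $\mathcal D$, using new constants for its variables and nulls with singleton lists at its changeable attributes. Every world now satisfies every $N_i$ with $i\ne j$.

The added parts share no constants outside $C$ with each other or with $\mathcal D$ and its lists. A strict match of a connected query therefore lies within one part. So $Q$ is certain in the enlarged instance iff $N_j$ is certain in $\mathcal D$. □

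**Proof of Proposition 1.** We use CNF formulas in which every clause is nonempty and either all-positive or all-negative, and in which a positive and a negative clause share at most one variable.

Their satisfiability problem is NP-hard. Given a 3-CNF formula, delete its tautological clauses and introduce a variable for each occurrence of a literal. Each original clause becomes a positive clause. Each pair of complementary occurrences gives a negative clause. The new formula has the required form and is satisfiable iff the original is.

Let slots $p,q$ of a disjunct $P$ attack each other. Their value ends are variables $y,z$, possibly equal. For each propositional variable $i$, make a copy $P_i$ of $P$ in which each variable $u$ becomes a new constant $(u,i)$. For each positive clause $a$ and each negative clause $b$, introduce nulls with lists

$$L(n_a)=\{(y,i)\mid i\in a\},\qquad L(n_b)=\{(z,i)\mid i\in b\}.$$

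In $P_i$, fill slot $p$ with $n_a$ for every $a\ni i$, making one fact for each choice. Fill $q$ likewise with $n_b$ for every $b\ni i$. If both slots belong to one atom, take all pairs of choices. Every other slot gets a null whose list contains only its value in $P_i$.

We claim that a world satisfies $N$ iff $f(n_a)=(y,i)$ and $f(n_b)=(z,i)$ for some $a,b,i$. If this condition holds, the world contains $P_i$.

Conversely, take a strict match of a disjunct in the world. Composing it with $(u,i)\mapsto u$ gives a strict homomorphism into $P$. By normality this is an automorphism of $P$. After precomposing the match with its inverse, we may assume that it is the identity.

Each atom is then matched to a fact made from that same atom in some $P_i$, and each variable $u$ is matched to some $(u,i)$. This assigns an index to every node of $\Gamma(P)$, where a leaf takes the index of its atom. The two ends of any edge other than $p,q$ have the same index.

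Let $n_a,n_b$ be the nulls used at $p,q$. Both ends of $p$ have indices in $a$, and both ends of $q$ have indices in $b$. Since $p$ attacks $q$, the variable $y$ is connected to an end of $q$ in $\Gamma(P)-\{p,q\}$. So the index of $y$ lies in $a\cap b$. By symmetry, so does the index of $z$. These indices are therefore equal, which proves the claim.

Thus a falsifying world exists iff we can select a variable from every clause without selecting the same variable from a positive and a negative clause. This is equivalent to satisfiability. □

**Proof of Lemma 3.** Say that $Z_p$ *holds at* $v$ if its atoms have a strict match in $f(\mathcal D)$ that sends $e(p)$ to $v$. If $Z_p$ is a single variable, this means $v\notin C$. If it is a leaf, it means that $v$ is its label. Let $g_f(n)$ consist of the bridge slots $p$ of the sort of $n$ such that $Z_p$ holds at $f(n)$.

Different pieces share no variables. Hence $Z_p$ holds at $v$ iff some placement of $K_p$ with $h(e(p))=v$ is enabled by $g_f$. Likewise, a disjunct holds iff some placement of its root piece is enabled by $g_f$ and, if there is an inner slot $r$, satisfies $f(h(r))=h(e(r))$. So if the world falsifies $N$, then $g_f$ satisfies all the conditions.

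Conversely, let $g$ satisfy them. By (b) and induction on the height of $Z_p$, we have $g_f(n)\subseteq g(n)$ for all $n$. Every placement enabled by $g_f$ is therefore enabled by $g$. A match of $N$ would then violate (S) or (a). □

The next two proofs use the following observation.

**Lemma 6.** Suppose $G_1,\dots,G_k$ share no constants outside $C$. Every placement in their union is a placement in some $G_i$. If its piece has an atom, then the images of all variables of the piece occur in that $G_i$.

*Proof.* The only slot inside a piece is the inner slot. It lies on a cycle, so deleting it leaves the piece connected. Hence the atoms of a piece are connected through variables at unchangeable attributes. If the piece has an atom, each of its variables occurs at such an attribute. These variables are sent outside $C$, which gives both claims. □

**Proof of Proposition 2.** We first arrange that no constraint repeats a variable. Let $r$ be the maximum arity of $\mathbf T_N$. Replace each variable by $r|\Lambda|$ numbered copies, and impose each constraint on all choices of copies with distinct numbers. A solution of the original instance solves the new one. Conversely, in a solution of the new instance each variable has a value taken by at least $r$ of its copies. These values solve the original instance.

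For each constraint $\kappa$, fix a pair $(G,L)$ that defines its relation. Rename the constants outside $C$ so that they are private to $\kappa$. The nulls of $G$ correspond bijectively to the variables of $\kappa$.

If $L\ne\emptyset$, create a null $\nu_\kappa$ with list $L$ and the sort of $n_0$. We say that it *belongs to* the first variable of $\kappa$. Let $G_\kappa$ contain all facts obtained from a fact of $G$ as follows: replace each occurrence of a null, independently, by a created null of the same sort that belongs to the corresponding variable. If no replacement exists, the fact contributes nothing. Put $\mathcal D=\bigcup_\kappa G_\kappa$.

Suppose $\gamma$ is a solution. If $\nu$ belongs to $z$, put $g(\nu)=\gamma(z)$. For each $\kappa$ with $L\ne\emptyset$, let $f(\nu_\kappa)$ be a value $v\in L$ such that the tuple assigned to $\kappa$ is in $\mathit{Safe}(G,v)$.

By Lemma 6, a placement $h$ in $\mathcal D$ lies in some $G_\kappa$. Undoing the replacements gives a placement $h'$ in $G$, which is enabled by $\gamma$ iff $h$ is enabled by $g$. This proves (S).

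A placement relevant to (V$_{\nu_\kappa,f(\nu_\kappa)}$) either uses no facts or sends a variable to a constant private to $\kappa$. In both cases it lies in $G_\kappa$. If it has $\nu_\kappa$ at an inner slot, then $h'$ has $n_0$ there, because the variables of $\kappa$ are distinct. So this condition follows from the choice of $f(\nu_\kappa)$. By Lemma 3, $f(\mathcal D)$ falsifies $N$.

Conversely, let $f,g$ satisfy the conditions of Lemma 3. Define

$$\gamma(z)=\{q\in\mathcal B\mid q\in g(\nu)\text{ for some }\nu\text{ that belongs to }z\text{ and has the sort of }q\}.$$

Fix $\kappa$. Consider a placement in $G$ that is enabled by $\gamma$ and has $n_0$ at its inner slot, if it has one. At each outgoing bridge slot $q$, substitute a null that witnesses the membership of $q$ in the label. At the inner slot, substitute $\nu_\kappa$. The result is a placement in $G_\kappa$ enabled by $g$.

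So (S) for $g$ implies (S) for $\gamma$ in $G$. If $L\ne\emptyset$, then (V$_{\nu_\kappa,f(\nu_\kappa)}$) likewise implies (V$_{n_0,f(\nu_\kappa)}$). Inner slots are needed only in this second case, where $\nu_\kappa$ exists. Hence $\gamma$ satisfies $\kappa$. □

**Proof of Lemma 4.** Suppose no index is decisive. For each $i$, take a counterexample consisting of $G_i$, $v_i$ and $g_{i1},\dots,g_{ik}$. Rename nulls and constants so that different counterexamples share only $n_0$ and members of $C$. Put

$$G=\bigcup_iG_i,\qquad L=\{v_1,\dots,v_k\},\qquad g_j=\bigcup_i g_{ij}.$$

Each $g_j$ is well defined, since $g_{ij}(n_0)=s_j$ for all $i$.

By Lemma 6, a labeling is in $\mathit{Safe}(G)$ iff its restriction to each $G_i$ is in $\mathit{Safe}(G_i)$. It is in $\mathit{Safe}(G,v_i)$ iff, in addition, its restriction to $G_i$ is in $\mathit{Safe}(G_i,v_i)$. Hence $g_j\in\mathit{Safe}(G,v_j)\subseteq\mathit{Rel}(G,L)$ for every $j$.

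The relation $\mathit{Rel}(G,L)$ belongs to $\mathbf T_N$. So $w(g_1,\dots,g_k)\in\mathit{Safe}(G,v_i)$ for some $i$. Restricting to $G_i$ contradicts the choice of the $i$th counterexample. □

**Proof of Proposition 3.** Let $\hat\Lambda=\Lambda\times\{0,1\}^{\mathcal E}$. An element consists of a label and one bit per sort. Given $\mathcal D$, add an unused null with a singleton list if there are no nulls.

We build a CSP instance over $\hat\Lambda$. It has a variable $Y_n$ for each null $n$, and a variable $X_{n,v}$ for each $v\in L(n)$. For each null $n$, of sort $\sigma$, it has the following constraints.

- **(C1)** The variables $Y_n$ and $X_{n,v}$, for $v\in L(n)$, have the same label. At least one $X_{n,v}$ has $\sigma$-bit 1.
- **(C2)** For each $v\in L(n)$ and each $G\subseteq\mathcal D$ with at most $d$ facts, take $n$ as the distinguished null. Read its label from $X_{n,v}$, and the label of each other null $n'$ from $Y_{n'}$. This labeling is in $\mathit{Safe}(G)$. If $X_{n,v}$ has $\sigma$-bit 1, it is in $\mathit{Safe}(G,v)$.

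The instance has polynomial size. A placement uses at most $d$ facts. So by Lemma 3 the instance is solvable iff some world falsifies $N$. In one direction, choose as $f(n)$ any value whose bit is 1. In the other, set exactly the bit for $f(n)$.

For a polymorphism $w$ of $\mathbf T_N$ of arity $k\le\pi$, define

$$\hat w\big((s_1,b_1),\dots,(s_k,b_k)\big)=(w(\bar s),b),\qquad b(\sigma)=\bigvee_{i\text{ decisive for }(w,\sigma,\bar s)}b_i(\sigma).$$

This operation preserves (C2). Indeed, $w$ preserves $\mathit{Safe}(G)$. If the resulting bit is 1, then a decisive argument has bit 1, and Lemma 4 applies.

The operation also preserves these three relations:

- two elements have equal labels;
- three elements have equal labels, and the third $\sigma$-bit is the disjunction of the first two;
- an element has $\sigma$-bit 1.

For the second relation, all three coordinates use the same decisive indices. For the third, a decisive index exists. These relations express (C1), using auxiliary variables for the partial disjunctions. So $\hat w$ preserves (C1) too.

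After this replacement, the instance uses a fixed finite set of relations. If $w$ is cyclic, rotating $\bar s$ rotates its set of decisive indices. Hence $\hat w$ is cyclic, and (F1) gives a polynomial-time algorithm. □

**Proof of Theorem 1.** There are finitely many factors up to renaming. Their graphs and templates are computable, and polymorphisms of a given arity can be found by exhaustive search. So admissibility is decidable.

Part (a) follows from Proposition 3 and Lemmas 1 and 2. For (b), some factor is not tame, or its template has no cyclic polymorphism of arity $\pi$. Its certain answer problem is coNP-hard by Proposition 1, or by Proposition 2 and (F1). Now apply Lemmas 2 and 1. □

**Proof of Theorem 2.** Decidability follows as in Theorem 1.

(a) Fix a factor $N$. Let $\rho$ be a retraction of $\mathbf T_N$ onto its core, with domain $\Lambda'$. The core has an idempotent WNU pair $u,u'$ and, by (F1), an idempotent cyclic polymorphism $c$ of arity $\pi$. Extend them to $\mathbf T_N$ by first applying $\rho$ to their arguments.

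The operation $\hat\rho$ sends solutions of (C1) and (C2) to solutions in $\hat\Lambda'=\Lambda'\times\{0,1\}^{\mathcal E}$. So we may restrict the instance to this domain. On it, $\hat c,\hat u,\hat u'$ are idempotent.

For a constant tuple $\bar s$, the decisive indices for $c$ form a nonempty set that is invariant under rotation. Thus every index is decisive. Consequently the operation

$$x\sqcup y=\hat c(x,y,\dots,y),$$

applied to two elements with the same label, keeps that label and takes the bitwise disjunction.

By (F2), for every sufficiently large $k$ some $k$-ary term $t$ in $u,u'$ is a WNU on $\Lambda'$. Let $\hat t$ be the same term in $\hat u,\hat u'$. With any fixed bracketing, put

$$t'(x_1,\dots,x_k)=\bigsqcup_{j=1}^k\hat t(x_j,\dots,x_k,x_1,\dots,x_{j-1}).$$

Suppose one argument is $y$ and the others are $x$. The $k$ elements being joined have the same label. As a set, they do not depend on where $y$ stands. So $t'$ is a WNU.

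By (F2), the constraints (C1) and (C2) on $\hat\Lambda'$ are preserved by a WNU pair. By (F3), singleton arc consistency decides each of our instances. Here we keep (C1) as a single constraint, so no order on the lists is needed.

This algorithm is expressible by fixed points. Arc consistency repeatedly deletes a value of a variable if, in some constraint, it has no support among the remaining values. Singleton arc consistency repeatedly deletes a value if fixing it makes arc consistency empty a domain. The variables and constraints are first-order definable from $\mathcal D$, since the relation in (C2) depends only on the predicates, the sort and the equalities involved.

Support is first-order for (C2), whose arity is bounded. For (C1), support means that every other variable retains an element with the given label, and that some $X_{n,v}$ can have bit 1 with that label. This is first-order too. Two nested inflationary fixed points therefore define $\mathit{Cert}(N)$.

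The OR-instance of Lemma 1 is FPC-definable from $D$: the classes come from a transitive closure, and their lists from counting. To obtain the rewriting, take the conjunction over the factors, and distinguish the finitely many equality types of $\bar a$ over the constants of $Q$.

(b) Some factor is not tame, or its template has no WNU pair. Proposition 1 then gives a reduction from 3-SAT, or Proposition 2 gives one from $\mathit{CSP}(\mathbf T_N)$. By (F3), neither problem is definable in FPC.

These reductions, the one in Lemma 2, and the reduction to $RA_{Q,M_{\mathcal E}}$ in Lemma 1 are first-order interpretations. In each of them, a new element is a tuple of boundedly many old elements with a tag from a fixed finite set, and the new relations are first-order definable. FPC is closed under complement and under such interpretations. A rewriting would therefore define one of the two undefinable problems. □

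**Proof of Lemma 5.** We first use words over $\{0,1,2\}$, calling two words adjacent if they differ in exactly one coordinate. Give each vertex and each edge of the multigraph two private coordinates. A vertex receives the word with 1 at its own coordinates and 0 elsewhere.

For an edge $e=uv$, use the following path. The coordinates shown are those of $e$, $v$ and $u$, in this order, and all others are 0:

$$000011,\ 100011,\ 110011,\ 111011,\ 111111,\ 211111,\ 211101,\ 211100,\ 011100,\ 001100.$$

Only consecutive words on this path are adjacent. Inner words of different edges differ at a private coordinate of each edge. A word on this path differs from the word of any third vertex at both coordinates of that vertex. This gives the required graph with $\ell=8$.

Now encode each letter $a$ by the string $a^k0^k$, and call its first half a *block*. Adjacent words get strings at edit distance at most $k$.

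Suppose two words differ in at least two coordinates, and their strings have an alignment of cost at most $k$. Aligned letters are at most $k$ places apart, so letters in different blocks are never aligned. In each differing block, one string has $k$ nonzero letters, none of which is aligned with an equal letter. These letters require distinct edit operations. The cost is thus at least $2k$, a contradiction. □

**Proof of Theorem 3.** We construct finitely many UCQs $Q_\varphi$ over an auxiliary schema. We show that $RA_{Q,M}$ is in PTIME if all problems $\mathit{Cert}(Q_\varphi)$ are, and that each of them reduces to $RA_{Q,M}$. Theorem 1 and Lemma 1 then give the result.

*Step 1: Marked instances.* Each MD $m$ has two *sides*, its two predicates. If these are equal, a tuple of that predicate lies on both sides. The *$m$-key* of a tuple is its list of values at the compared attributes of $m$. Its *$m$-entry* is its entry at the changeable attribute of $m$.

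Fix $\bar a$, and let $C$ be the set of its components. A *frame* $\varphi$ assigns to each MD $m$ and each possible $m$-key over $C$ either a constant, called a *frame value*, or a side of $m$. Up to renaming constants, there are finitely many pairs $(\bar a,\varphi)$.

A *marked instance* is a finite set of tuples whose changeable attributes may hold constants or nulls of the appropriate sort. Each tuple is marked *active* or *inactive* for each MD on its predicate. The instance is *legal* for $\varphi$ if the following conditions hold.

- **(L1)** Tuples with the same $m$-key have the same mark for $m$. They are active if they lie on opposite sides. In particular, a tuple on both sides is active.
- **(L2)** Tuples that are $m$-active and have the same $m$-key have the same $m$-entry.
- **(L3)** Each occurrence of a null is the $m$-entry of an $m$-active tuple, for some $m$.
- **(L4)** Suppose a tuple has an $m$-key $\bar c$ over $C$. If $\varphi(m,\bar c)$ is a constant, the tuple is $m$-active and has that $m$-entry. Otherwise it is $m$-inactive and lies on the side $\varphi(m,\bar c)$.

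A *pattern* $(J,f)$ is a legal marked instance together with an assignment of constants to its nulls. We associate two ordinary instances with it.

The *completion* $(J,f)^+$ extends $f(J)$. For each MD $m$ and each $m$-active tuple, it adds one tuple on each side of $m$. The added tuple has the same $m$-entry, and distinct new constants everywhere else.

The *code* $(J,f)^*$ treats nulls as ordinary identifiers. For each $R$-tuple $t$ it has a fact $R_{\mu,O}(t)$, where $\mu$ records the marks of $t$ and $O$ records which attributes hold nulls. For each null $n$ of sort $\sigma$ it has a fact $X_\sigma(n,f(n))$. In this auxiliary schema, the second attribute of each $X_\sigma$ forms a sort of its own, and all other attributes are unchangeable.

*Step 2: The query $Q_\varphi$.* A *key constant* of a pattern is a constant outside $C$ that occurs at a compared attribute. A pattern is *clean* if no key constant is a frame value or occurs at a changeable attribute of $f(J)$.

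Let $d$ bound the number of atoms in a disjunct of $Q$. Take all clean patterns with at most $d$ tuples whose completions satisfy $Q(\bar a)$. In their codes, turn all elements other than the members of $C$ and the frame values into existential variables. Let $Q_\varphi$ be the union of the resulting queries. Up to renaming variables, this union is finite and computable.

We claim that, for every pattern,

$$(J,f)^+\models Q(\bar a)\quad\Longleftrightarrow\quad (J,f)^*\models Q_\varphi.\tag{1}$$

A match of a disjunct of $Q_\varphi$ is a homomorphism between codes. It induces a homomorphism between the underlying instances that fixes $C$ and preserves marks. This extends to the completions, which proves the implication from right to left.

For the other implication, introduce a new copy $c'$ of each constant $c\notin C$ of $f(J)$. Replace $c$ by $c'$ at compared attributes, and leave changeable attributes alone. At all other attributes use both $c$ and $c'$, duplicating tuples in all combinations. The result is a clean pattern. Its code maps to $(J,f)^*$ by $c'\mapsto c$.

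Since $Q$ is separated, a match of $Q(\bar a)$ lifts to the completion of this clean pattern. A variable that occurs at a compared attribute is sent to $c'$ instead of $c$, and the new constants of the completion need no change. The match uses at most $d$ tuples, each of which is in the pattern or was added for one of its tuples. So a subpattern with at most $d$ tuples supplies a disjunct of $Q_\varphi$ that holds in $(J,f)^*$. This proves (1).

*Step 3: The upper bound.* Given $(D,\bar a)$, mark a tuple $m$-active if its $m$-key is similar to that of a tuple on the opposite side. The $m$-entries of $m$-active tuples with equal keys lie in one class. Thus only boundedly many classes contain the $m$-entry of an $m$-active tuple whose key is over $C$. Enumerate the polynomially many choices of most frequent values for these classes.

For each choice, write the chosen constants into these classes. Replace every other class that contains the $m$-entry of an $m$-active tuple, for some $m$, by a null with the usual list. The remaining positions have no links and keep their constants. The result $J$ is legal for a frame $\varphi$ that can be read off from it. The MRIs that agree with the choice are the instances $f(J)$.

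Each completion $(J,f)^+$ retracts onto $f(J)$, because every active tuple has a partner with the same entry. By (1), $Q(\bar a)$ holds in all these MRIs iff $Q_\varphi$ holds in all codes $(J,f)^*$. These codes are the worlds of one OR-instance over the auxiliary schema. Polynomially many calls to the problems $\mathit{Cert}(Q_\varphi)$ therefore decide $RA_{Q,M}$.

*Step 4: From an OR-instance to a legal marked instance.* Fix $(\bar a,\varphi)$ and an OR-instance $\mathcal D$ over the auxiliary schema. A *candidate* consists of:

- a disjunct of $Q_\varphi$, coming from a pattern $(I,f_I)$;
- a map $h$ from its variables to constants in the facts and lists of $\mathcal D$, which sends all atoms $R_{\mu,O}(\cdots)$ to facts of $\mathcal D$;
- for each null $n$ of $I$, a fact $X_\sigma(h(n),\nu_n)$ of $\mathcal D$.

Here $h$ fixes the members of $C$ and the frame values. There are polynomially many candidates.

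For each candidate, make a copy of $I$. Replace its key constants by distinct new constants private to the copy. Replace every other constant $x$ by $h(x)$, and every null $n$ by $\nu_n$. Let $J$ be the union of the copies.

Within a copy, two keys are equal iff they were equal in $I$. Keys in different copies can be equal only if they are over $C$, and then (L4) makes their marks and active entries agree. So $J$ is legal. We claim that, for each valuation $f$ of $\mathcal D$,

$$f(\mathcal D)\models Q_\varphi\quad\Longleftrightarrow\quad(J,f)^+\models Q(\bar a).\tag{2}$$

A match of $Q_\varphi$ gives a candidate with $f(\nu_n)=h(f_I(n))$ for all $n$. Since $(I,f_I)$ is clean, $f_I(I)$ maps homomorphically onto the corresponding copy in $f(J)$, fixing $C$ and preserving marks. The map extends to the completions. This proves the implication from left to right.

Conversely, give each copy its own private nulls, with values $f(\nu_n)$. The result is again a pattern, and its completion is homomorphically equivalent to $(J,f)^+$. Its code maps into $f(\mathcal D)$: send each private constant and private null to the $h$-image of its original, and fix everything else. Now (1) proves the implication from right to left.

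*Step 5: From $J$ to a dirty instance.* First replace each constant $m$-entry of an $m$-active tuple by a null with a singleton list, using one null per sort and constant. Conditions (L1)–(L3) still hold.

For each null $n$, choose an MD of its sort and add two *hub* tuples, one on each side. Each has entry $n$, and distinct new constants elsewhere. By condition 2 of Definition 6, the hubs lie on opposite sides of every MD of this sort. We connect the two hubs by the chosen MD. We also connect each $m$-active tuple with $m$-entry $n$ to the hub on its opposite side, by $m$.

To implement the connections, form a multigraph whose vertices are all constants in use, including those in $\bar a$ and in the lists. Add a supply of isolated vertices. For each connection by $m$ and each $j$, add an edge between the $j$th components of the two $m$-keys. There are no loops, since the hub constants are new. Apply Definition 7 and rename all constants accordingly. This is harmless because $Q$ has no constants.

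For each connection by $m$, add $\ell$ *connector* tuples. The $m$-key of the $i$th connector consists of the $i$th inner vertices of the corresponding paths. Its $m$-entry is $n$. Each remaining attribute holds an isolated vertex used nowhere else. Let the connectors alternate between the sides of $m$, starting opposite the first endpoint. Since $\ell$ is even, any two consecutive tuples of the connection lie on opposite sides, and so they are linked.

We check that no unwanted links arise under an MD $m$.

- Two tuples that are not connectors have similar keys only if their keys are equal. Hub keys are private, and for tuples of $J$ we have (L1) and (L2).
- A connector made for another MD has a private isolated value in its $m$-key, by condition 3 of Definition 6. It can be linked under $m$ only to itself.
- A connector made for $m$ can be linked only to connectors of the same connection, or to tuples with the key of an endpoint. Here we use that the paths are induced and $\ell\ge2$. By (L1) and (L2), all these tuples have the same $m$-entry.

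Finally, expand the nulls into their list values as in the proof of Lemma 1, without adding attributes $K_B$. Call the result $D$. By (L3) and the connections, the positions that come from one null form one class, in which all values of its list are equally frequent. Every other class is constant.

The MRIs of $D$ are therefore the instances $f(J)$ together with the hubs and connectors. Each hub or connector has the value of one null at one attribute, and distinct private constants elsewhere. Each null has a hub on both sides. So the MRI for $f$ is homomorphically equivalent to $(J,f)^+$, by maps that fix $C$.

By (2), $\bar a$ is a resolved answer on $D$ iff $Q_\varphi$ is certain on $\mathcal D$. The construction takes polynomial time, which completes the reduction. □
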